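# When Is Offline Design Minimax in Data-Driven Receding Horizon Fault Estimation?

Claude

*Autonomous unpublished manuscript*

**Abstract.** In data-driven fault estimation, the errors of identified Markov parameters are multiplied by the online input. The estimator gain can be made robust once, offline, or re-optimized for every data window at a much higher cost. This paper determines when re-optimization improves the worst case over inputs. The plant has $n_u$ exogenous inputs, $n_y$ outputs, $p+1$ identified input Markov parameters and a known Gaussian noise model. One fault component is estimated over a horizon $L$, for an arbitrary convex symmetric fault class. For energy-bounded inputs, the offline and online designs have the same worst-case value for every fault model if and only if $n_u\ge\min\{n_y,L-p\}$. Under this condition, an offline linear estimator is within a factor $\sqrt e\,\kappa(1+\delta)^3$ of the local minimax error over all estimators, whatever the transmission zeros. Here $\kappa$ measures the conditioning of the identification experiment, while $\delta$ is zero for sensor faults and tends to zero for bounded actuator faults as the input bound grows. With $n_u<n_y$ and a long horizon, the loss of the offline design can be unbounded. For amplitude-bounded inputs, $n_u\ge n_y$ and an unknown initial state, the loss is $O\big(\sqrt{\min\{p+1,\log 2L\}}\big)$, and this order is attained for long horizons.

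## 1 Introduction

A fault estimator for an unknown linear system can be built from Markov parameters identified on fault-free data [1–4]. With exact parameters, unbiased estimation is governed by the zeros of the fault subsystem [1]. A counterpart for noise-free data matrices was obtained recently in [5]. With noisy data there is a second difficulty: the identification errors are multiplied by the online signals, and this product dominates the residual when the signals are large.

Wan, Keviczky, Verhaegen and Gustafsson [1] proposed two remedies. Their offline design treats the online data as unknown and energy bounded, and returns a fixed linear filter. Their online design solves a new optimization problem for each window. In one of their experiments the online design is much more accurate, but it needs 1.7 seconds per sample, compared with about 8 microseconds. Neither design comes with a lower bound. It is therefore not known whether the extra computation buys a better guarantee, or whether some other nonlinear estimator would beat both.

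For a known plant, such questions have a classical answer. On a convex symmetric class, a linear estimator of a linear functional is optimal under bounded noise [6] and nearly optimal under Gaussian noise [7]; see [8, 9] for extensions. Saddle-point results in robust filtering also rest on convexity [10]. With an uncertain plant, the perturbation is a product of two factors, and the set of such products need not be convex. Robust linear estimators for uncertain observation matrices can still be designed by convex programming [11, 12]. To my knowledge, their risk bounds have not been matched by lower bounds over all estimators for general convex classes. Minimax rates with a noisy operator are available for particular smoothness classes [13, 14].

This paper shows that, for convolutions with energy-bounded inputs, the set of products is convex exactly when

$$n_u\ge\min\{n_y,\;L-p\}.\tag{1}$$

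The condition holds for every plant with at least as many inputs as outputs. It also holds for every plant whatsoever if all Markov parameters that act within the horizon are identified, that is, if $p\ge L-1$. Under (1), online optimization does not improve the worst-case design value at all. Moreover, no estimator of any kind improves on the offline filter by more than an explicit factor. For sensor faults and a white identification input, this factor is $\sqrt e<1.65$. When (1) fails there are fault models with a strict gap, which can be unbounded for long horizons. For amplitude-bounded inputs, $n_u\ge n_y$ and an unknown initial state, the gap is at most of order $\sqrt{\log 2L}$, and this order is sharp.

These statements concern one fault component, exogenous inputs and a known noise model. They compare worst cases over the input, so an online design may still do better on a particular input. Section 6 allows an identified noise model, with larger constants.

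Section 2 formulates the problem. Section 3 shows that the online design value is a lower bound for all estimators, up to a constant. Sections 4 and 5 treat the offline design for energy-bounded and amplitude-bounded inputs. Examples are given in Section 7, and the proofs are in the appendices.

## 2 Preliminaries and problem formulation

### 2.1 Notations

Signals are real, indexed by $t=1,\dots,L$, and extended by zero. The Euclidean norm is $|\cdot|$, and

$$\|w\|_2^2=\sum_t|w(t)|^2,\qquad \|w\|_\infty=\max_t|w(t)|.$$

For a signal, $\|w\|$ denotes whichever of these *energy* and *amplitude* norms is under discussion.

A filter $D=(D_0,\dots,D_p)$ has norm $\|D\|^2=\sum_i\|D_i\|_F^2$ and acts by $(D*w)(t)=\sum_iD_iw(t-i)$. It is identified with the polynomial $\sum_iD_iq^i$, where $q$ is the unit delay.

For an $\mathbb R^{n_y}$-valued signal $g$, let $\mathcal H(g)$ be the block-Hankel matrix with $L$ columns whose $t$-th column stacks $g(t),\dots,g(t+p)$. Write an $m$-channel signal $w$ as an $L\times m$ matrix, and stack the coefficients of $D$ vertically. Then

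$$\langle g,D*w\rangle=\langle D,\mathcal H(g)w\rangle_F.\tag{2}$$

The letter $C$ denotes universal constants, which may change from line to line.

### 2.2 Problem formulation

Consider the predictor form of [1], with Markov parameters $H^y$ and $H^u$ and innovations normalized to unit covariance. Until Section 6, $H^y$ is known. Put $\bar y=y-H^y*y$ and $B=(H_0^u,\dots,H_p^u)$. Over one window,

$$\bar y=B*(u+Sf)+Ff+x+\mathbf e.\tag{3}$$

Here $f$ is the fault, $x$ is the effect of the initial state, and $B$ is unknown. The matrix $S$ and the linear map $F$ are known. For actuator faults, $S$ selects the faulty inputs and $F=0$. For sensor faults, $S=0$ and $Ff=(I-H^y)*S_yf$, where $S_y$ selects the faulty sensors.

**Assumption 1.** The input $u$ is deterministic and observed, has $n_u\ge1$ channels, and satisfies $\|u\|\le a$ with $a>0$. The noise $\mathbf e$ is standard Gaussian. The pair $\varphi=(f,x)$ lies in a nonempty convex set $\mathcal F=-\mathcal F$, and $\rho:=\sup_{\mathcal F}\|Sf\|<\infty$.

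The set $\mathcal F$ may be unbounded. It can express energy, amplitude or rate bounds, a known fault profile, or a free initial state. The quantity to be estimated is a linear functional $c(f)$, such as one component of $f(L-\tau)$. The quadruple $(S,F,\mathcal F,c)$ is called the *fault model*. No rank or zero condition is imposed on it.

### 2.3 Identification of Markov parameters

The fault-free record is

$$\bar y_{\rm id}(t)=\sum_{i=0}^pB_iu_{\rm id}(t-i)+\mathbf e_{\rm id}(t),\qquad t=1,\dots,N.$$

Its input is deterministic and known. Its noise is standard Gaussian and independent of $\mathbf e$.

**Assumption 2.** The Gram matrix of the regressors $(u_{\rm id}(t),\dots,u_{\rm id}(t-p))$ over the whole record is at most $\sigma^{-2}I$. The samples are split into two parts.

- One part has Gram matrix at least $(\kappa\sigma)^{-2}I$ and gives the least-squares estimate $\hat B$.
- The other part gives a pilot estimate $\tilde B$ with $\mathbb E\|\tilde B-B\|^4\le r^4$ for every $B$, where $r\ge\sigma$. No pilot is needed if $S=0$.

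Thus $\hat B$ is unbiased, and its covariance lies between $\sigma^2I$ and $\kappa^2\sigma^2I$. Define

$$s=\sigma a,\qquad \delta=r\rho/s,$$

with $\delta=0$ if $S=0$.

For example, suppose both parts have orthogonal regressors of unit power, and a fraction $\alpha_0$ of the samples gives a least-squares pilot. Then one can take $\sigma=N^{-1/2}$, $\kappa=(1-\alpha_0)^{-1/2}$ and $r=\sigma\sqrt{(d+1)/\alpha_0}$, where $d=n_yn_u(p+1)$.

An estimator $\hat c$ is any measurable function of the record, $u$ and $\bar y$. Define

$$R(\hat c;B,u)=\sup_{\|B'-B\|\le\sigma}\ \sup_{\varphi\in\mathcal F}\big(\mathbb E_{B',u,\varphi}|\hat c-c(f)|^2\big)^{1/2},$$

$$R(\hat c;B)=\sup_{\|u\|\le a}R(\hat c;B,u),\qquad R^*(B)=\inf_{\hat c}R(\hat c;B).$$

The benchmark $R^*(B)$ is local: the competing estimator may be designed with knowledge of the center $B$.

## 3 Receding horizon fault estimation with online optimization

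Both designs have the form

$$\hat c=\langle g,\ \bar y-\hat B*u\rangle.\tag{4}$$

With $H_B\varphi=B*Sf+Ff+x$, the worst-case bias of the gain $g$ is

$$\beta_B(g)=\sup_{\varphi\in\mathcal F}|\langle g,H_B\varphi\rangle-c(f)|.$$

The *online design* chooses $g$ after seeing $u$. Its value and its worst-case value are

$$\Phi_{\rm on}(u)=\min_g\Big\{\beta_B(g)+\big(\|g\|_2^2+\sigma^2\|\mathcal H(g)u\|_F^2\big)^{1/2}\Big\},\qquad \Phi_{\rm on}=\sup_{\|u\|\le a}\Phi_{\rm on}(u).\tag{5}$$

The expression under the root corresponds to the variance minimized online in [1]. Adding the bias replaces the tuning parameter used there.

**Theorem 1.** *Under Assumptions 1 and 2, every estimator satisfies*

$$R(\hat c;B,u)\ge e^{-1/2}\,\Phi_{\rm on}(u)$$

*for all $B$ and $u$. Hence $R^*(B)\ge e^{-1/2}\Phi_{\rm on}$. If $S=0$, the online design satisfies $R(\hat c;B,u)\le\kappa\,\Phi_{\rm on}(u)$.*

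See Appendix A for the proof. It combines the duality of [6, 7] with Le Cam's two-point method [15]. The product of plant error and fault does not obstruct this argument, because it is the same under the two hypotheses.

## 4 Offline robust design for energy-bounded inputs

### 4.1 Data-driven robust design

This subsection applies to both signal norms. Let

$$h(g)^2=\max_{U\succeq0}\ \operatorname{tr}\big(\mathcal H(g)U\mathcal H(g)^{\rm T}\big),\tag{6}$$

subject to $\operatorname{tr}U\le1$ for the energy norm, or to $U_{tt}\le1$ for all $t$ for the amplitude norm. In the first case $h(g)$ is the largest singular value of $\mathcal H(g)$. In both cases $\|\mathcal H(g)w\|_F\le h(g)\|w\|$.

The *offline design* is

$$\Phi_{\rm off}=\min_g\Psi_B(g),\qquad \Psi_B(g)=\beta_B(g)+\big(\|g\|_2^2+s^2h(g)^2\big)^{1/2}.\tag{7}$$

Clearly $\Phi_{\rm on}\le\Phi_{\rm off}$. Problem (7) is convex. It is a semidefinite program when $\mathcal F$ is, for instance, a product of ellipsoids, boxes and subspaces.

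**Algorithm 1** (offline robust fault estimation).

1. Compute $\tilde B$ and $\hat B$ from the two parts of the record.
2. Compute the least-norm minimizer $g$ of $\Psi_{\tilde B}$. If $S=0$, this function does not depend on $\tilde B$.
3. Apply (4) with this fixed $g$ in every window.

**Theorem 2.** *Under Assumptions 1 and 2, and for either signal norm, the estimator $\hat c_{\rm off}$ of Algorithm 1 satisfies, for every $B$,*

$$R(\hat c_{\rm off};B)\le\kappa(1+\delta)^3\,\Phi_{\rm off}.$$

See Appendix B for the proof.

**Remark 1.** Operator-norm penalties such as $h$ appear for general random observation matrices in [12]. The penalty in [1] is different. Suppose $\kappa=1$, and let $T$ be the random row vector that maps $u$ to $\langle g,(\hat B-B)*u\rangle$. Then

$$\mathbb E\,TT^{\rm T}=\sigma^2n_u\|\mathcal H(g)\|_F^2,\qquad \lambda_{\max}(\mathbb E\,T^{\rm T}T)=\sigma^2\|\mathcal H(g)\|_{\rm op}^2.$$

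The preprint of [1] constrains the first quantity and regards the two as equivalent. For an impulse $g$ at time $L$, however, their ratio is $n_u\min\{L,p+1\}$. The second quantity is the worst-case variance over inputs of unit energy.

### 4.2 Condition for optimality

**Theorem 3.** *Use the energy norm, and fix $n_u,n_y,p,L$. The equality*

$$\Phi_{\rm off}=\Phi_{\rm on}$$

*holds for every plant, every fault model and every $s>0$ if and only if $n_u\ge\min\{n_y,L-p\}$. Under this condition and Assumptions 1 and 2, for every $B$,*

$$e^{-1/2}\Phi_{\rm off}\le R^*(B)\le R(\hat c_{\rm off};B)\le\sqrt e\,\kappa(1+\delta)^3R^*(B).\tag{8}$$

The proof, in Appendix C, is geometric. The residual perturbations that $m$ input channels can produce form the compact set

$$\mathcal P_m=\{D*w:\ D_i\in\mathbb R^{n_y\times m},\ \|D\|\le1,\ \|w\|\le1\}.$$

The online design has to withstand $s\mathcal P_{n_u}$. The offline design has to withstand $s\mathcal K$, where $\mathcal K=\bigcup_m\mathcal P_m$. For the energy norm, $\mathcal K$ is the convex hull of $\mathcal P_1$, and the two sets coincide exactly under (1).

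For long horizons, the failure of (1) can have a large effect. Call a fault model a *profile model* if $S=0$, $F=I$, $f=\theta v$ and $c(f)=\theta$, where $v\ne0$ is a known signal and $\theta\in\mathbb R$ is arbitrary. Take $x=0$ unless stated otherwise.

**Theorem 4.** *Use the energy norm, and suppose $(n_y-n_u)L>n_yn_u(p+1)$. For Lebesgue-almost every $v$, the profile model satisfies*

$$\sup_{s>0}\Phi_{\rm on}<\infty,\qquad \Phi_{\rm off}\ge\frac{s}{\sqrt{n_y}\,\|v\|_2}.$$

This is also proved in Appendix C.

**Remark 2.** The gap in Theorem 4 is a gap between actual errors. In a profile model $\beta_B(g)$ is either zero or infinite, and $\operatorname{Cov}\hat B\succeq\sigma^2I$. So (4) with any fixed $g$ has risk at least $\Phi_{\rm off}$, while the online design has risk at most $\kappa\Phi_{\rm on}$.

## 5 Offline robust design for amplitude-bounded inputs

For a plant in continuous operation, an amplitude bound is more natural than an energy bound. Inputs and faults from before the window then affect its first $p$ samples. Say that the *initial state is unknown* if $\mathcal F$ is invariant under adding to $x$ any signal supported on $\{1,\dots,p\}$.

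**Theorem 5.** *Use the amplitude norm, and put $\ell=\sqrt{\min\{p+1,\log2L\}}$. There are universal constants $C,c_0,p_0>0$ such that the following hold.*

*(i) If $n_u\ge n_y$ and the initial state is unknown, then $\Phi_{\rm off}\le C\ell\,\Phi_{\rm on}$. Consequently, under Assumptions 1 and 2,*

$$R(\hat c_{\rm off};B)\le C\ell\,\kappa(1+\delta)^3R^*(B).$$

*(ii) If $n_u=n_y=1$, $p\ge p_0$ and $L\ge(p+1)^{20}$, there is a profile model with unknown initial state for which $\Phi_{\rm off}\ge c_0\ell\,\Phi_{\rm on}$ for all sufficiently large $s$.*

The proof is in Appendices D and E. For part (i), spectral factorization gives an input of bounded local energy. That input is then spread in time by the inverse of a random filter with nearly flat gain.

## 6 Identified output Markov parameters

In [1], $H^y$ is identified as well. Put $\Xi=[H^y\ \ H^u]$, of degree at most $p$, and

$$z=\begin{bmatrix}y\\u\end{bmatrix},\qquad \bar S=\begin{bmatrix}-S_y\\S\end{bmatrix}.$$

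The predictor equation becomes

$$y=\Xi*z+S_yf+\Xi*\bar Sf+x+\mathbf e.$$

A strictly proper plant under known static output feedback has the same form, with $u$ standing for the reference and with $H^y$ and $S$ modified accordingly. The open-loop plant may be unstable.

**Corollary 1.** *Let the pilot $\tilde\Xi$, the estimate $\hat\Xi$ and the online data be independent. Suppose that, at the plant $\Xi$:*

- *$\mathbb E\|\tilde\Xi-\Xi\|^4\le r^4$, and the second-moment matrix of $\operatorname{vec}(\hat\Xi-\Xi)$ is at most $\bar\sigma^2I$;*
- *$\|\bar Sf\|\le\bar\rho$ on $\mathcal F$;*
- *every admissible $(u,\varphi)$ gives $\mathbb E\|z\|_2^2\le b^2$ for the energy norm, or $\max_t\mathbb E|z(t)|^2\le b^2$ for the amplitude norm, where $\bar s:=\bar\sigma b\ge s$.*

*Choose $g$ by (7), using the pilot's fault map and $\bar s$ in place of $s$. Then the worst-case root mean square error of $\langle g,y-\hat\Xi*z\rangle$ at this plant is at most*

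$$\sqrt2\,\frac{\bar s}{s}\Big(1+\frac{r\bar\rho}{\bar s}\Big)^2\Phi_{\rm off}.$$

See Appendix B for the proof. Revealing $H^y$ can only help an estimator, so the lower bounds of Theorems 1, 3 and 5(i) remain valid. The main additional loss is $\bar s/s=(\bar\sigma/\sigma)(b/a)$, which reflects the conditioning of the record and the gain of the loop.

## 7 Examples

Take $p=0$, $L=2$, $n_y=2$ and the energy norm. A fault of unknown size hits sensor 1 at time 1 and sensor 2 at time 2. A gain $g$ is then a $2\times2$ matrix, and its bias is finite only if $\operatorname{tr}g=1$. The best fixed gain is $I/2$, so

$$\Phi_{\rm off}^2=\tfrac12+\tfrac14s^2.$$

With one input, the online gain can put its weight on the direction orthogonal to $u$, which gives

$$\Phi_{\rm on}^2=\frac{1+s^2}{2+s^2}<1.$$

With two inputs, the choice $u=(a/\sqrt2)I$ gives $\Phi_{\rm on}(u)^2=\tfrac12(1+s^2/2)=\Phi_{\rm off}^2$. One extra input thus removes an unbounded advantage.

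The aircraft example of [1] has $n_u=2$, $n_y=4$, $p=10$ and $L=30$, so it violates (1). With these channel numbers, (1) holds exactly when $L\le p+2$.

## 8 Conclusions

For energy-bounded inputs, the condition $n_u\ge\min\{n_y,L-p\}$ decides whether online optimization can improve the worst-case design value. When it holds, one convex program gives both a fixed linear estimator and the minimax error, up to the factors in (8). For amplitude-bounded inputs, $n_u\ge n_y$ and an unknown initial state, the possible improvement is at most of order $\sqrt{\log2L}$.

Three cases are not settled here: a dimension-free factor for actuator faults as large as the input, amplitude-bounded inputs with $n_u<n_y$, and joint losses on several fault components.

## Appendix A. Duality and proof of Theorem 1

The first lemma is the classical duality of optimal recovery [6, 7].

**Lemma 1.** *Let $\mathcal N$ be a compact convex symmetric neighborhood of zero. Then*

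$$\min_g\Big\{\beta_B(g)+\max_{n\in\mathcal N}\langle g,n\rangle\Big\}=\sup\{c(f):\ \varphi\in\mathcal F,\ H_B\varphi\in\mathcal N\}.$$

*Proof.* The inequality "$\ge$" follows from $c(f)\le\beta_B(g)+\langle g,H_B\varphi\rangle$.

For the converse, let $\psi(n)=\sup\{c(f):\varphi\in\mathcal F,\ H_B\varphi-n\in\mathcal N\}$, and assume $\psi(0)<\infty$. The function $\psi$ is concave and nonnegative near zero, so it has a supergradient $g$ at zero. For $\varphi\in\mathcal F$ and $n'\in\mathcal N$, evaluating at $n=H_B\varphi-n'$ gives

$$c(f)-\langle g,H_B\varphi\rangle+\langle g,n'\rangle\le\psi(0).$$

Take the supremum over $\varphi$ and $n'$, and use the symmetry of $\mathcal F$. ∎

The set $\mathcal K$ is convex for either norm. Indeed, $\lambda D*w+(1-\lambda)D'*w'$ is the product of the filter $[\sqrt\lambda D\ \ \sqrt{1-\lambda}D']$ with the stacked signal $(\sqrt\lambda w,\sqrt{1-\lambda}w')$. The values $w(1),\dots,w(L)$ span at most $L$ dimensions, so rotating the channels shows that $\mathcal K=\mathcal P_L$. Hence $\mathcal K$ is compact. By (2) and (6), its support function is $h$.

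Lemma 1 now gives

$$\Phi_{\rm on}(u)=\sup\{c(f):\ \varphi\in\mathcal F,\ H_B\varphi=n+\sigma D*u,\ \|n\|_2^2+\|D\|^2\le1\}.\tag{9}$$

It also gives

$$\Phi_{\rm on}=\Omega(\mathcal P_{n_u}),\qquad \Phi_{\rm off}=\Omega(\mathcal K),\tag{10}$$

where

$$\Omega(\mathcal A)=\sup\{c(f):\ \varphi\in\mathcal F,\ H_B\varphi=n+\alpha sv,\ v\in\mathcal A,\ \|n\|_2^2+\alpha^2\le1\}.$$

For a profile model, divide the constraint by $s$ and use the compactness of $\mathcal P_{n_u}$. This yields

$$\limsup_{s\to\infty}\Phi_{\rm on}/s\le\max\{\theta:\ \theta v\in\mathcal P_{n_u}\}.\tag{11}$$

If $x$ is free on $\{1,\dots,p\}$ and zero elsewhere, and $v$ is supported on $t>p$, then (11) holds with all signals restricted to $t>p$.

*Proof of Theorem 1.* Take $(\varphi,n,D)$ feasible in (9). Consider the two hypotheses

$$B_\pm=B\mp\sigma D,\qquad \varphi_\pm=\pm\varphi,$$

with the same input $u$. The means of $\bar y$ are

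$$B*u-\sigma D*Sf\ \pm\ (H_B\varphi-\sigma D*u)=B*u-\sigma D*Sf\pm n.$$

The means of the record differ from a common vector by $\mp\sigma D*u_{\rm id}$. By Assumption 2, this vector has norm at most $\|D\|$. After a common translation, the complete data therefore have laws $N(\pm\mu,I)$ with $|\mu|\le1$.

Let $\pi_\pm$ be the two densities. Under equal prior weights, the Bayes risk for the target $\pm c(f)$ is

$$c(f)^2\int\frac{2\pi_+\pi_-}{\pi_++\pi_-}\ \ge\ c(f)^2\Big(\int\sqrt{\pi_+\pi_-}\Big)^2=c(f)^2e^{-|\mu|^2},$$

where the inequality is Cauchy–Schwarz. Taking the supremum in (9) proves the lower bound.

For the upper bound, the error of (4) at the plant $B'$ is

$$\big[\langle g,H_{B'}\varphi\rangle-c(f)\big]+\langle g,\mathbf e\rangle-\langle\hat B-B',\mathcal H(g)u\rangle_F.\tag{12}$$

The last two terms are centered and independent. Their total variance is at most $\|g\|_2^2+\kappa^2\sigma^2\|\mathcal H(g)u\|_F^2$. If $S=0$, the first term does not depend on $B'$. Since $\kappa\ge1$, the claim follows. ∎

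## Appendix B. Proof of Theorem 2 and Corollary 1

By (2), any two plants $B',B''$ satisfy

$$\beta_{B'}(g)\le\beta_{B''}(g)+\|B'-B''\|\,\rho\,h(g).$$

Since $s\,h(g)\le\Psi_{B''}(g)$, it follows that

$$\Psi_{B'}(g)\le\big(1+\|B'-B''\|\rho/s\big)\Psi_{B''}(g).\tag{13}$$

Assume $\Phi_{\rm off}<\infty$, as otherwise there is nothing to prove. Let the true plant be $B'$ with $\|B'-B\|\le\sigma$, and condition on the pilot. By (12), the conditional root mean square error is at most $\kappa\Psi_{B'}(g)$. Since $g$ minimizes $\Psi_{\tilde B}$, two applications of (13) give

$$\Psi_{B'}(g)\le\big(1+\|\tilde B-B'\|\rho/s\big)^2\min\Psi_{B'}.$$

By Minkowski's inequality in $L^4$, the squared factor has root mean square at most $(1+\delta)^2$. A third application of (13), with $\sigma\le r$, gives $\min\Psi_{B'}\le(1+\delta)\Phi_{\rm off}$. This proves Theorem 2.

For Corollary 1, the last term of (12) becomes $\langle\hat\Xi-\Xi,\mathcal H(g)z\rangle_F$. By independence, its conditional second moment is at most

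$$\bar\sigma^2\,\mathbb E\|\mathcal H(g)z\|_F^2\le\bar s^2h(g)^2.$$

The inequality is (6) with $U=\mathbb E\,zz^{\rm T}/b^2$. This term may be correlated with $\langle g,\mathbf e\rangle$, so the two are added by the triangle inequality, at the cost of a factor $\sqrt2$. The pilot is handled as above, with $\bar s,\bar\rho$ in place of $s,\rho$. Finally, replacing $s$ by $\bar s\ge s$ multiplies (7) by at most $\bar s/s$. ∎

## Appendix C. Proof of Theorems 3 and 4

The energy norm is used throughout this appendix. Two forms of the Fejér–Riesz theorem [16] are needed.

- A matrix trigonometric polynomial of degree at most $p$ that is positive definite on $|q|=1$ equals $EE^*$. Here $E$ is a square polynomial of degree at most $p$, invertible on $|q|\le1$.
- A nonzero, nonnegative scalar trigonometric polynomial of degree at most $p$ equals $|\xi|^2$. Here $\xi$ is a polynomial of degree at most $p$ with no zeros in $|q|<1$.

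If the given polynomial has real coefficients, the factor can be chosen real.

**Lemma 2.** *If $m\ge1$ and $m\ge\min\{n_y,L-p\}$, then $\mathcal P_m=\mathcal K$.*

*Proof.* Let $v=D*w$ with $\|D\|\le1$ and $\|w\|_2\le1$.

*Reduction to $n_y$ channels.* Factor $DD^*+\varepsilon I=EE^*$. Then $E^{-1}D$ is analytic on the closed disk and has norm at most one on the circle, so it is a causal contraction. Hence $\xi=E^{-1}D\,w$ has $n_y$ channels and satisfies

$$E*\xi=v,\qquad \|\xi\|_2\le1,\qquad \|E\|^2\le1+n_y\varepsilon.$$

Letting $\varepsilon\to0$ and using compactness gives $v\in\mathcal P_{n_y}$.

*Reduction to one channel when $L\le p+1$.* This is the Riesz factorization that underlies Nehari's theorem [17]. Regard $w\ne0$ as the vector polynomial $\sum_tw(t)q^{t-1}$, and factor $|w|^2=|\xi|^2$ with $\xi$ scalar. The rational vector $E=Dw/\xi$ has no poles in the open disk. It satisfies $|E(q)|\le\|D(q)\|_F$ almost everywhere on the circle, so it has no poles there either. Thus $\|E\|\le\|D\|$ and $\|\xi\|_2=\|w\|_2$. Truncating the power series $E$ at degree $p$ does not change $E*\xi$ on the window.

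*Reduction to $L-p$ channels when $L>p+1$.* Rotate the channels so that $w(1),\dots,w(L-p-1)$ lie in the first $L-p-1$ of them. The other channels are then supported on the last $p+1$ samples. By the previous step they can be replaced by a single channel, without increasing either norm. ∎

**Lemma 3.** *If $2\le k\le\min\{n_y,L-p\}$, then $\mathcal P_k\ne\mathcal P_{k-1}$.*

*Proof.* It suffices to treat $n_y=k$ and $L=p+k$. In a larger problem, pad the two factors with zeros. Any factorization of the resulting product restricts to the first $k$ outputs and the first $p+k$ samples.

*Step 1: a gain with block structure.* Let $\mathsf e_1,\dots,\mathsf e_k$ be the standard basis, with indices taken modulo $k$. Put $g(t)=\gamma(t)\mathsf e_t$, where $\gamma(t)=\varepsilon$ for $k<t\le L$ and $\gamma(t)=0$ for $t>L$. The values $\gamma(1),\dots,\gamma(k)\ge0$ are chosen below. The number $\varepsilon>0$ is small, and constants in $O(\cdot)$ depend only on $p$ and $k$.

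Columns of $\mathcal H(g)$ in different residue classes modulo $k$ are orthogonal. Up to zero columns, class $j\in\{1,\dots,k\}$ has the same Gram matrix as

$$X_j=\big[\gamma(j+lk+i)\big]_{0\le i\le p,\ 0\le l<L}.$$

All columns of $X_j$ except the first are $O(\varepsilon)$. So if $\|X_j\|_{\rm op}\ge1$, its top singular value is simple. Its unit top right singular vector $(w_0,w')$ can be taken entrywise nonnegative, and satisfies $|w'|=O(\varepsilon)$.

*Step 2: making every block have norm one.* Choose $\gamma(k)=1-O(\varepsilon)$ so that $\|X_k\|_{\rm op}=1$. Now let $j<k$. Suppose that $\|X_{j+1}\|_{\rm op}=1$ and that $\gamma(t)\ge\varepsilon-O(\varepsilon^2)$ for $j<t\le L$.

Rows $1,\dots,p$ of $X_j$ are rows $0,\dots,p-1$ of $X_{j+1}$. The last row of $X_{j+1}$ is $(\gamma(j+p+1),0,\dots,0)$, where $j+p+1\le L$. Hence, for $w=(w_0,w')$,

$$|X_jw|^2=|X_{j+1}w|^2-\gamma(j+p+1)^2w_0^2+\big(\gamma(j)w_0+O(\varepsilon)|w'|\big)^2.$$

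Applying this to the top singular vector of $X_j$ shows that

$$\|X_j\|_{\rm op}\ge1\quad\Longrightarrow\quad\gamma(j)\ge\gamma(j+p+1)-O(\varepsilon^2)\ge\varepsilon-O(\varepsilon^2).$$

In particular, $\|X_j\|_{\rm op}<1$ when $\gamma(j)=0$. By continuity, some $\gamma(j)$ gives $\|X_j\|_{\rm op}=1$, and this value satisfies the displayed lower bound. It does not affect $X_{j+1},\dots,X_k$, so the induction continues down to $j=1$.

*Step 3: a product that needs $k$ channels.* Now $\|\mathcal H(g)\|_{\rm op}=1$. The top right singular space has an orthonormal basis of $k$ nonnegative vectors, one in each residue class. Take them as the channels of a signal $W$, and put $D=\mathcal H(g)W$. The coefficient $D_0$ is diagonal with positive entries, because $\gamma(j)>0$ for each $j\le k$. Set $v=k^{-1}D*W$. Then $v\in\mathcal P_k$ and $\langle g,v\rangle=1$.

Suppose $v=D'*W'$ with $m$ channels, $\|D'\|\le1$ and $\|W'\|_2\le1$. Then

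$$1=\langle D',\mathcal H(g)W'\rangle_F\le\|D'\|\,\|W'\|_2\le1.$$

Equality forces every channel of $W'$ to lie in the top singular space, and forces $D'=\mathcal H(g)W'$. Thus $W'=WA$ and $D'=DA$ for some $k\times m$ matrix $A$.

It follows that $D$ annihilates the signal $t\mapsto(AA^{\rm T}-k^{-1}I)W(t)$ on the window. Convolution with $D$ is injective there, since $D_0$ is invertible. The vectors $W(t)$ span $\mathbb R^k$. Therefore $AA^{\rm T}=k^{-1}I$, and $m\ge k$. ∎

*Proof of Theorem 3.* Under (1), Lemma 2 and (10) give $\Phi_{\rm off}=\Phi_{\rm on}$. Theorems 1 and 2 then give (8).

If (1) fails, Lemma 3 with $k=n_u+1$ gives some $v\in\mathcal K\setminus\mathcal P_{n_u}$. For its profile model, (10) gives $\Phi_{\rm off}\ge s$. The set $\mathcal P_{n_u}$ is compact and star-shaped about zero, so the right side of (11) is less than one. Hence $\Phi_{\rm on}<\Phi_{\rm off}$ for large $s$. ∎

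*Proof of Theorem 4.* Let $\mathcal C$ be the cone of all products $D*u$. It is the image of a polynomial map from a space of dimension $n_yn_u(p+1)+n_uL<n_yL$. It therefore lies in a proper algebraic subset, and $\operatorname{dist}(v,\mathcal C)>0$ for almost every $v$.

The constraint in (9) implies $|\theta|\operatorname{dist}(v,\mathcal C)\le1$, which bounds $\Phi_{\rm on}$ uniformly in $s$. On the other hand, taking $D=I/\sqrt{n_y}$ shows that $v/(\sqrt{n_y}\|v\|_2)\in\mathcal K$. Now apply (10). ∎

## Appendix D. Proof of Theorem 5(i)

Put $P=p+1$.

**Lemma 4.** *Let $\|D\|\le1$ and $\|w\|_\infty\le1$, with any number of channels. There are an $n_y\times n_y$ filter $E$ of degree at most $p$ and a signal $\xi$ such that*

$$\|E\|\,\|\xi\|_\infty\le C\ell,\qquad (E*\xi)(t)=(D*w)(t)\quad\text{for }p<t\le L.$$

*Proof.*

*Step 1: halving the degree.* Let $p'=\lfloor p/2\rfloor$, and write $D=D_a+q^{p'+1}D_b$ with both parts of degree at most $p'$. Replace $D$ by $[D_a\ \ D_b]$ and $w$ by $(w,q^{p'+1}w)$. The product is unchanged. Now $\deg D\le p'$, $\|D\|\le1$ and $|w(t)|^2\le2$.

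*Step 2: bounded local energy.* Let $\lambda=e^{1/P}$. Apply the matrix factorization of Lemma 2 to $D(\lambda q)$, and call the factor $E_0(\lambda q)$. For small $\varepsilon$,

$$\deg E_0\le p',\qquad \|E_0\|^2\le\lambda^{2p'}+n_y\varepsilon\le3.$$

Let $\xi_0=E_0^{-1}Dw$ on the window, so that $E_0*\xi_0=D*w$ there. The sequence $\lambda^t\xi_0(t)$ is the image of $\lambda^tw(t)$ under a causal contraction. Hence, for every $t$,

$$\sum_{i\le t}\lambda^{2(i-t)}|\xi_0(i)|^2\le\frac2{1-\lambda^{-2}}\le CP.$$

So $\xi_0$ has energy at most $CP$ on any $P$ consecutive samples. This proves the lemma with $\sqrt P$ in place of $\ell$. It remains to obtain the bound $C\sqrt{\log2L}$ for $p\ge8$.

*Step 3: a family of flat filters.* The filter is built so that its real part is large wherever its imaginary part may be small. This device is also used for flat polynomials in [18]. Put

$$M=\lfloor p/8\rfloor,\qquad \omega_j=\frac{j\pi}{2M},\qquad K(\omega)=\Big(\frac{\sin M\omega}{2M\sin(\omega/2)}\Big)^2.$$

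Then $P/16\le M\le P/8$. Define $\phi_0=K$ and $\phi_{2M}(\omega)=K(\omega-\pi)$. For $0<j<2M$, define

$$\phi_j(\omega)=\begin{cases}K(\omega-\omega_j)+K(\omega+\omega_j),&j\text{ even},\\ \mathrm i\,[K(\omega-\omega_j)-K(\omega+\omega_j)],&j\text{ odd}.\end{cases}$$

For signs $\epsilon_j=\pm1$, let $Q=\sum_{j=0}^{2M}\epsilon_j\phi_j$. Since $Q(-\omega)=\overline{Q(\omega)}$, this is a Laurent polynomial in $q=e^{\mathrm i\omega}$ with real coefficients. Its degree is at most $2M-1$.

The function $K$ is the square of $(2M)^{-1}\sum_me^{\mathrm im\omega}$, where $m$ runs over the $2M$ half-integers with $|m|<M$. Apply Parseval's identity on the $2M$ nodes of either parity, $0\le j<4M$. This gives

$$\sum_{j\text{ of one parity}}|K(\omega+\mathrm i\eta-\omega_j)|=\frac1{2M}\sum_me^{-2m\eta}\le e^{2M|\eta|},\tag{14}$$

and the sum equals one when $\eta=0$.

Every real $\omega$ is within $\pi/(4M)$ of some node, and the kernel centered at that node is at least $8/\pi^2$ at $\omega$. Looking at the real or the imaginary part of $Q$, according to the parity of the node, gives

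$$16/\pi^2-1\le|Q(\omega)|\le\sqrt2$$

for every choice of signs.

Write $\operatorname{av}$ for the average over $\omega\in[0,2\pi]$. For $|\eta|\le1/(2M)$, (14) implies

$$\sum_j|\phi_j(\omega+\mathrm i\eta)|\le2e,\qquad \operatorname{av}|\phi_j(\omega+\mathrm i\eta)|\le e/M.\tag{15}$$

Cauchy's estimate then gives $|Q'|\le8eM$ on $|\eta|\le1/(4M)$. Consequently $|Q|\ge1/2$ on the strip $|\eta|\le\eta_0:=1/(250M)$.

*Step 4: choosing the signs.* Take the signs independent and uniform. Let $k_n$ be the Fourier coefficients of $1/Q$. Put $\zeta=k*\xi_0$ on $\mathbb Z$, so that $Q*\zeta=\xi_0$.

Fix $t$. Shift the contour defining $k_n$ down by $\eta_0$ for $n\ge0$, and up by $\eta_0$ for $n<0$. This gives

$$\zeta(t)=\operatorname{av}\frac{Y_+(\omega)}{Q(\omega-\mathrm i\eta_0)}+\operatorname{av}\frac{Y_-(\omega)}{Q(\omega+\mathrm i\eta_0)}.$$

Here $Y_+$ and $Y_-$ are the sums of $e^{-|n|\eta_0-\mathrm in\omega}\xi_0(t-n)$ over $n\ge0$ and $n<0$, respectively. They do not depend on the signs. By Step 2 and $P\eta_0\ge8/250$, they satisfy $\operatorname{av}|Y_\pm|^2\le CP$.

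Flipping $\epsilon_j$ changes $1/Q$ by at most $8|\phi_j|$ on the strip. It therefore changes $\zeta(t)$ by at most

$$d_j=8\sum_\pm\operatorname{av}\big(|\phi_j(\omega\mp\mathrm i\eta_0)|\,|Y_\pm(\omega)|\big).$$

By Cauchy–Schwarz and (15),

$$\sum_jd_j^2\le\frac CM\sum_\pm\operatorname{av}\Big(\sum_j|\phi_j(\omega\mp\mathrm i\eta_0)|\,|Y_\pm|^2\Big)\le\frac{CP}M\le C.$$

Reversing all the signs reverses $\zeta(t)$, so $\mathbb E\,\zeta(t)=0$. The Efron–Stein inequality [19], summed over coordinates, gives $\mathbb E|\zeta(t)|^2\le\sum_jd_j^2\le C$. The bounded differences inequality [19] gives

$$\Pr\big(|\zeta(t)|>\mathbb E|\zeta(t)|+\tau\big)\le\exp\Big(-2\tau^2\Big/\sum_jd_j^2\Big).$$

By a union bound, some choice of signs makes $|\zeta(t+2M-1)|\le C\sqrt{\log2L}$ for all $t=1,\dots,L$.

Set $E=q^{2M-1}QE_0$ and $\xi(t)=\zeta(t+2M-1)$. Then $\deg E\le4M-2+p'\le p$ and $\|E\|\le\sqrt6$. Also $E*\xi=E_0*\xi_0$ on $\mathbb Z$. Setting $\xi$ to zero outside the window does not change this product for $p<t\le L$. ∎

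*Proof of Theorem 5(i).* Take a feasible point $H_B\varphi=n+\alpha sv$ of $\Omega(\mathcal K)$. Let $\Lambda=C\ell\ge1$. By Lemma 4, $v=\Lambda v'+x'$, where $v'\in\mathcal P_{n_y}\subseteq\mathcal P_{n_u}$ and $x'$ is supported on $\{1,\dots,p\}$.

The pair $\varphi'=(f,\,x-\alpha sx')/\Lambda$ lies in $\mathcal F$, and $H_B\varphi'=n/\Lambda+\alpha sv'$. So (10) gives $\Phi_{\rm on}\ge\Phi_{\rm off}/\Lambda$. The risk bound follows from Theorems 1 and 2. ∎

## Appendix E. Proof of Theorem 5(ii)

Put $P=p+1$ and $J=17P^9$. In the next lemma, convolutions are taken on $\mathbb Z$.

**Lemma 5.** *There is a family $\mathcal G$ of at most $\exp(CP\log2P)$ real sequences, each of unit energy and supported on $J$ consecutive samples, with the following property. For every scalar filter $D$ of degree at most $p$ with $\|D\|\le1$, some $G\in\mathcal G$ satisfies $\|D*G\|_1\le6$.*

*Proof.* By scaling, take $\|D\|=1$, so that $\|D\|_1\le\sqrt P$.

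Suppose first that $|D|\ge P^{-3/2}$ on the circle. The Fourier coefficients $k_n$ of $1/D$ satisfy $\|k\|_2\ge1$ and

$$\sum_nn^2k_n^2=\operatorname{av}|D'/D^2|^2\le P^8.$$

By Cauchy–Schwarz, $\sum_{|n|>8P^9}|k_n|\le1/(2\sqrt P)$. The truncation $G_0$ of $k$ to $|n|\le8P^9$ thus satisfies $\|D*G_0\|_1\le3/2$ and $\|G_0\|_2\ge1/2$.

Otherwise $|D(q_0)|<P^{-3/2}$ for some $q_0$ on the circle. Let $G_0(t)=q_0^{-t}$ on $P^3$ consecutive samples. At most $2p$ boundary values of $D*G_0$ are bounded only by $\sqrt P$. All its other nonzero values have modulus $|D(q_0)|$. Therefore $\|D*G_0\|_1\le3P^{3/2}=3\|G_0\|_2$. Passing to the real or imaginary part, whichever has more energy, costs a factor $\sqrt2$.

In both cases, normalizing gives a real $G$ of unit energy with $\|D*G\|_1\le5$. Choose one such $G$ for each point of a $(PJ)^{-1/2}$-net of the unit sphere in $\mathbb R^P$. There is such a net with at most $(3\sqrt{PJ})^P$ points. Moving from a net point to a nearby $D$ increases $\|D*G\|_1$ by at most $\sqrt P\,(PJ)^{-1/2}\sqrt J=1$. ∎

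*Proof of Theorem 5(ii).* Let $L'=\min\{L,\lfloor e^P\rfloor\}$. For large $P$ we have $L'\ge P^{20}$. Let $v(t)$ be independent standard Gaussian variables for $p<t\le L'$, and zero elsewhere. Consider two properties.

(a) The energy of $v$ on any $P$ consecutive samples is at most $8P$.

(b) Every $G\in\mathcal G$ has a translate, supported in $(p,L']$, whose inner product with $v$ is at least $\frac12\sqrt{\log L'}$.

By a Chernoff bound, (a) fails with probability at most $e^P2^{P/2}e^{-2P}$.

For (b), note that for large $P$ the interval contains at least $\sqrt{L'}$ disjoint blocks of length $J$. For a fixed $G$, each block succeeds independently with probability at least $(L')^{-1/4}$. So (b) fails with probability at most $|\mathcal G|\exp(-P^5)$.

Both bounds tend to zero as $P\to\infty$. Fix a $v$ with both properties. Take its profile model, with $x$ free on $\{1,\dots,p\}$ and zero elsewhere.

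*The online value.* Suppose $\theta v=D*u$ for $t>p$, where $\theta\ge0$, $\|D\|\le1$ and $\|u\|_\infty\le1$. Apply Lemma 5 to the time reversal of $D$, and let $G$ be the translate given by (b). Then

$$\tfrac12\theta\sqrt{\log L'}\le\langle G,D*u\rangle\le6.$$

By (11), $\limsup_{s\to\infty}\Phi_{\rm on}/s\le12/\sqrt{\log L'}$.

*The offline value.* Finite bias forces $g(t)=0$ for $t\le p$, and $\langle g,v\rangle=1$. Let $m_t=|(g(t),\dots,g(t+p))|$. Each time in $(p,L]$ belongs to exactly $P$ of the intervals $[t,t+p]$ with $1\le t\le L$. So (a) gives

$$1=\langle g,v\rangle\le\sqrt{8/P}\,\sum_tm_t.$$

Now take $D_i=\pm P^{-1/2}$ with independent uniform signs. Khintchine's inequality, $\mathbb E|\sum_i\pm a_i|\ge(\sum_ia_i^2/3)^{1/2}$, gives

$$h(g)\ge\max_{\|D\|\le1}\sum_t\Big|\sum_iD_i\,g(t+i)\Big|\ge\frac1{\sqrt{3P}}\sum_tm_t\ge\frac1{\sqrt{24}}.$$

Hence $\Phi_{\rm off}\ge s/5$, and

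$$\liminf_{s\to\infty}\frac{\Phi_{\rm off}}{\Phi_{\rm on}}\ge\frac{\sqrt{\log L'}}{60}.$$

Since $\log L'\ge\ell^2/2$ for large $P$, the claim follows. ∎
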